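# A Short Proof of Corrected Optimality Conditions for Nonsmooth Constrained Fractional Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

Zalmai's main theorem on convex-concave fractional control problems with norms and linear dynamics asserts that, under Slater's condition, optimality is equivalent to the existence of piecewise smooth multipliers. We show that this equivalence is false, even for a scalar problem with polynomial data. We prove it under exactly the original hypotheses after enlarging the class of multipliers: the constraint multipliers are measures, the adjoint function has bounded variation, and the norm multipliers are Borel functions. The proof uses a single separation argument and includes the original sufficiency assertion for continuous adjoint functions. If the constraints can also be satisfied strictly at each instant by changing only the control, the original equations hold almost everywhere with bounded multipliers.

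## 1. INTRODUCTION

We study the following problem, posed by Zalmai [9]:

(P) Minimize

$$
\varphi(x,u)=\frac{\Phi(x,u)}{\Psi(x,u)}
=\frac{\int_a^b[f(x,u,t)+\|K(t)x\|_K+\|L(t)u\|_L]\,dt}{\int_a^b[g(x,u,t)-\|M(t)x\|_M-\|N(t)u\|_N]\,dt}
$$

subject to

$$x(a)=x(b)=0,\tag{1.1}$$

$$Dx=A(t)x+B(t)u,\tag{1.2}$$

$$H_i(x,u,t):=h_i(x,u,t)+\|P_i(t)x\|_{P_i}+\|Q_i(t)u\|_{Q_i}\le0,\quad t\in I,\ 1\le i\le k.\tag{1.3}$$

Here $I=[a,b]$, the control $u:I\to\mathbb R^m$ is piecewise smooth, and the state $x:I\to\mathbb R^n$ is the indefinite integral of $Dx$. We keep the assumptions of [9] throughout. The matrices are continuous in $t$ and the norms are arbitrary. The functions $f,-g,h_1,\dots,h_k$ are continuously differentiable, and convex in $(x,u)$. On the feasible set $\mathcal F$ we have $\Phi\ge0$ and $\Psi>0$. *Slater's condition* (SCQ) requires that some $\tilde z\in\mathcal F$ satisfy every inequality (1.3) strictly at every $t$.

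The main theorem of [9], its Theorem 3.1, characterizes optimal solutions under (SCQ) by six relations with piecewise smooth multipliers. Its proof applies Dinkelbach's parametrization [2] and then invokes a multiplier rule [9, Theorem 2.1] that is not proved there. **The theorem cannot be proved as stated:** Example 4.1 below refutes both it and that rule. We instead prove the equivalence with the same hypotheses and the same six relations, changing only the class of multipliers.

Measure multipliers for state constraints go back to Dubovitskii and Milyutin [4]. The closest work in the convex setting is that of Rockafellar [7] and of Hager and Mitter [5], both of which use multipliers of bounded variation. Smooth mixed constraints without regularity assumptions are treated by Dmitruk and Osmolovskii [3], using approximate separation and the biting lemma, and by Becerril and Cortez [1], using finitely additive measures. These last two papers allow nonlinear dynamics and measurable controls, which we do not consider.

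Our proof combines Dinkelbach's parameter, the classical separation proof of the Lagrange multiplier rule [6], and the perturbation device of conjugate duality [8]. Two choices keep it short. First, we separate using only continuous controls, which yields ordinary measures, and reach discontinuous controls by dominated convergence. Second, we perturb the arguments of the norms, so that the same hyperplane supplies their multipliers. No maximum principle, subdifferential calculus, controllability assumption, or result of [9] is used.

Section 2 contains two lemmas on linear systems, and Section 3 proves the optimality conditions. Section 4 shows why the multiplier class has to change. Section 5 deduces weak and strong duality for one dual model.

## 2. PRELIMINARIES

Measures are finite Borel measures on $I$, and integrals are over $I$ unless indicated. An asterisk on a norm denotes its dual norm. Besides elementary integration and linear differential equations, we use three textbook facts.

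* If a nonempty open convex subset of a normed space omits $0$, some nonzero continuous linear functional is nonnegative on it.
* Continuous linear functionals on $C(I)$ are signed measures, and positive functionals are nonnegative measures.
* If a linear functional on $C(I,\mathbb R^l)$ satisfies $|\ell(s)|\le\int\|s\|\,d\mu$ with $\mu\ge0$, then $\ell(s)=\int\xi^Ts\,d\mu$ for a Borel function $\xi$ with $\|\xi(t)\|^*\le1$. This is $L^1$–$L^\infty$ duality.

We write $v\in BV$ if $v(t)=v(b)-\int_{(t,b]}dv$ for an $\mathbb R^n$-valued measure $dv$ on $I$. When $x(t)=\int_a^tDx\,d\tau$, Fubini's theorem gives

$$\int x^Tdv+\int v^TDx\,dt=v(b)^Tx(b).\tag{2.1}$$

For a control $u$, let $x_u$ solve (1.2) with $x_u(a)=0$. Let $Z$ be the linear space of pairs $z=(x_u,u)$ with $x_u(b)=0$, and let $Z_c$ be the subspace in which $u$ is also continuous.

**Lemma 2.1.** *Each $z\in Z$ is the limit, at every point of $I$, of a uniformly bounded sequence in $Z_c$.*

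**Proof.** On the intervals of length $1/j$ on either side of each discontinuity of $u$, interpolate $u$ linearly, keeping its value at the discontinuity. The resulting continuous controls $u_j$ converge to $u$ boundedly and everywhere. By variation of constants, $x_{u_j}\to x_u$ uniformly, so $e_j=x_{u_j}(b)\to0$. The map $u\mapsto x_u(b)$ on continuous controls has a linear right inverse $S$ on its range. That range is finite-dimensional, so $Se_j\to0$ uniformly. The controls $u_j-Se_j$ give the required sequence. ∎

**Lemma 2.2.** *Vector measures $p,q$ satisfy $\int x^Tdp+\int u^Tdq=0$ for all $(x,u)\in Z$ if and only if there is $v\in BV$ with*

$$dp+A^Tv\,dt+dv=0,\qquad dq+B^Tv\,dt=0.\tag{2.2}$$

**Proof.** Put $\Lambda(u)=\int x_u^Tdp+\int u^Tdq$. If $v$ satisfies the first equation in (2.2), then (2.1) gives, for every control $u$,

$$\Lambda(u)+v(b)^Tx_u(b)=\int u^T(dq+B^Tv\,dt).\tag{2.3}$$

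This proves sufficiency. Conversely, if $\Lambda$ vanishes on the kernel of $u\mapsto x_u(b)$, then $\Lambda(u)=-c^Tx_u(b)$ for some $c\in\mathbb R^n$. Solve the linear Volterra equation

$$v(t)=c+p((t,b])+\int_t^bA^Tv\,d\tau$$

by successive approximation. Its solution satisfies the first equation in (2.2), and $v(b)=c$. The left side of (2.3) now vanishes for all $u$, in particular for all polynomials. This gives the second equation. ∎

Finally, every norm on $\mathbb R^l$ has a Borel *norming map* $\sigma$, meaning that $\|\sigma(y)\|^*\le1$ and $\sigma(y)^Ty=\|y\|$. Take for $\sigma(y)$ the vector of least Euclidean length with these properties. It is the limit, as $j\to\infty$, of the maximizers of $\xi^Ty-\xi^T\xi/(2j)$ over the dual unit ball. These are the Euclidean projections of $jy$ onto that ball, so they are continuous in $y$. We need $\sigma$ only to assign multiplier values that affect no integral.

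## 3. OPTIMALITY CONDITIONS

In the following statement, gradients are evaluated at $(x^*(t),u^*(t),t)$, and $\nabla_1,\nabla_2$ refer to $x,u$.

**Theorem 3.1.** *Assume (SCQ). A pair $z^*=(x^*,u^*)\in\mathcal F$ is optimal for (P) if and only if there exist $\lambda\in\mathbb R$, $v\in BV$, nonnegative measures $\mu_1,\dots,\mu_k$, and Borel functions $\alpha,\beta,\gamma,\delta,\zeta^i,\eta^i$ such that*

$$[\nabla_1f+K^T\alpha-\lambda(\nabla_1g-M^T\gamma)+A^Tv]\,dt+\sum_{i=1}^k[\nabla_1h_i+P_i^T\zeta^i]\,d\mu_i+dv=0,\tag{3.1}$$

$$[\nabla_2f+L^T\beta-\lambda(\nabla_2g-N^T\delta)+B^Tv]\,dt+\sum_{i=1}^k[\nabla_2h_i+Q_i^T\eta^i]\,d\mu_i=0,\tag{3.2}$$

$$\sum_{i=1}^kH_i(z^*,t)\,d\mu_i=0,\tag{3.3}$$

$$\Phi(z^*)-\lambda\Psi(z^*)=0,\tag{3.4}$$

*and, for all $t\in I$ and $1\le i\le k$,*

$$\|\alpha\|_K^*,\ \|\beta\|_L^*,\ \|\gamma\|_M^*,\ \|\delta\|_N^*,\ \|\zeta^i\|_{P_i}^*,\ \|\eta^i\|_{Q_i}^*\le1,\tag{3.5}$$

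$$
\begin{aligned}
\alpha^TKx^*&=\|Kx^*\|_K,&\beta^TLu^*&=\|Lu^*\|_L,\\
\gamma^TMx^*&=\|Mx^*\|_M,&\delta^TNu^*&=\|Nu^*\|_N,\\
(\zeta^i)^TP_ix^*&=\|P_ix^*\|_{P_i},&(\eta^i)^TQ_iu^*&=\|Q_iu^*\|_{Q_i}.
\end{aligned}\tag{3.6}
$$

*Sufficiency does not require (SCQ).*

The relations in [9, Theorem 3.1] are the case $d\mu_i=w_i\,dt$, $dv=Dv\,dt$, with all multipliers piecewise smooth.

**Proof.** Take $\lambda=\varphi(z^*)\ge0$, as (3.4) requires. To treat the objective and the constraints alike, put

$$h_0=f-\lambda g,\qquad E_0z=(Kx,Lu,\lambda Mx,\lambda Nu),\qquad \xi_0=(\alpha,\beta,\gamma,\delta),$$

$$E_iz=(P_ix,Q_iu),\qquad \xi_i=(\zeta^i,\eta^i)\qquad(1\le i\le k).$$

Give the target space $\mathbb R^{n_i}$ of $E_i$ the norm $\|\cdot\|_i$ equal to the sum of the norms of its blocks. Then (3.5) says that $\|\xi_i\|_i^*\le1$ for $0\le i\le k$. The function $h_0$ is convex in $z$. Since $\Psi>0$ on $\mathcal F$, the pair $z^*$ is optimal exactly when

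$$J(z):=\Phi(z)-\lambda\Psi(z)=\int[h_0(z,t)+\|E_0z\|_0]\,dt\ge0\quad\text{for all }z\in\mathcal F.$$

Given $\theta\ge0$, measures $\mu_1,\dots,\mu_k\ge0$, and functions $\xi_i$ satisfying (3.5), set $d\mu_0=\theta\,dt$ and

$$\mathcal L(z)=\sum_{i=0}^k\int[h_i(z,t)+\xi_i^TE_iz]\,d\mu_i.$$

This functional is convex, and

$$\mathcal L(z)\le\theta J(z)+\sum_{i=1}^k\int H_i(z,t)\,d\mu_i.\tag{3.7}$$

Its derivative at $z^*$ in the direction $(x,u)$ is $\int x^Tdp+\int u^Tdq$, where

$$(dp,dq)=\sum_{i=0}^k[\nabla_zh_i(z^*,t)+E_i^T\xi_i]\,d\mu_i.\tag{3.8}$$

For $\theta=1$, equations (2.2) are precisely (3.1) and (3.2). In that case Lemma 2.2 and convexity give

$$z^*\text{ minimizes }\mathcal L\text{ on }Z\iff\text{(3.1) and (3.2) hold for some }v\in BV.\tag{3.9}$$

*Sufficiency.* Take $\theta=1$. By (3.3), (3.4), and (3.6), $\mathcal L(z^*)=0$. For $z\in\mathcal F$, (3.7) and (3.9) give $J(z)\ge\mathcal L(z)\ge\mathcal L(z^*)=0$.

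*Necessity.* Let $\mathcal C$ consist of the points

$$(r,y,s)\in\mathbb R\times C(I)^k\times\prod_{i=0}^kC(I,\mathbb R^{n_i})$$

for which some $z\in Z_c$ satisfies

$$r>\int[h_0(z,t)+\|E_0z-s_0\|_0]\,dt,$$

$$y_i(t)>h_i(z,t)+\|E_iz-s_i\|_i\qquad(t\in I,\ 1\le i\le k).$$

This set is nonempty. It is convex because the right sides are jointly convex in $(z,s)$. It is open because, for fixed $z\in Z_c$, these strict inequalities between continuous functions on $I$ have a uniform margin. It omits $0$, since otherwise some feasible $z$ would have $J(z)<0$. Hence a nonzero continuous functional

$$\theta r+\sum_{i=1}^k\int y_i\,d\mu_i+\sum_{i=0}^k\ell_i(s_i)$$

is nonnegative on $\mathcal C$. As $r$ and the $y_i$ can be increased freely, $\theta\ge0$ and $\mu_i\ge0$. Put $d\mu_0=\theta\,dt$, and let $r$ and the $y_i$ decrease to their lower bounds. For all $z\in Z_c$ and all $s$, we obtain

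$$\sum_{i=0}^k\Big\{\int[h_i(z,t)+\|E_iz-s_i\|_i]\,d\mu_i+\ell_i(s_i)\Big\}\ge0.\tag{3.10}$$

We use (3.10) twice. First take $z=0$, replace one $s_i$ by $\pm\tau s_i$, and let $\tau\to\infty$. This gives $|\ell_i(s_i)|\le\int\|s_i\|_i\,d\mu_i$. Thus $\ell_i(s_i)=\int\xi_i^Ts_i\,d\mu_i$ for Borel functions $\xi_i$ satisfying (3.5). Next take $s_i=E_iz$ for every $i$. This gives $\mathcal L\ge0$ on $Z_c$. By Lemma 2.1 and dominated convergence, $\mathcal L\ge0$ on $Z$.

If $\theta=0$, then (3.7) at the Slater pair gives $0\le\sum_{i=1}^k\int H_i(\tilde z,t)\,d\mu_i$. The integrands are everywhere negative, so all the $\mu_i$ vanish, and hence so do all the $\ell_i$. This contradicts the choice of a nonzero functional. We may therefore normalize $\theta=1$. Then

$$0\le\mathcal L(z^*)\le J(z^*)+\sum_{i=1}^k\int H_i(z^*,t)\,d\mu_i\le0.$$

All three inequalities are equalities. The first shows that $z^*$ minimizes $\mathcal L$ on $Z$, which gives (3.1) and (3.2) by (3.9). The third gives (3.3). The second gives $\xi_i^TE_iz^*=\|E_iz^*\|_i$ almost everywhere for $\mu_i$, and by (3.5) this equality holds block by block.

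On each exceptional Borel null set, redefine the blocks of $\xi_i$ by the norming maps. If $\lambda=0$, define $\gamma$ and $\delta$ by those maps on all of $I$. These changes leave (3.1)–(3.5) intact and make (3.6) hold for every $t$. ∎

One further assumption turns the measures into functions. The argument is the usual one for regular mixed constraints; compare [1, Lemma 2.9].

**Corollary 3.2.** *Assume (SCQ), let $z^*\in\mathcal F$, and suppose that*

(R) *for each $t\in I$ there is $\hat u\in\mathbb R^m$ with $H_i(x^*(t),\hat u,t)<0$ for $1\le i\le k$.*

*Then $z^*$ is optimal if and only if (3.1)–(3.6) hold with $v$ Lipschitz and $d\mu_i=w_i\,dt$, where the $w_i\ge0$ are bounded Borel functions. In this case (3.1)–(3.3) are the equations of [9], valid almost everywhere.*

**Proof.** It suffices to show that the multipliers of Theorem 3.1 have this form. Fix $t_0\in I$. By (R) and continuity, there are $\hat u$, $\varepsilon>0$, and a neighborhood $W$ of $t_0$ in $I$ on which $H_i(x^*(t),\hat u,t)\le-\varepsilon$ for all $i$. Convexity, (3.3), (3.5), and (3.6) give

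$$[\nabla_2h_i+Q_i^T\eta^i]^T(\hat u-u^*)\le H_i(x^*,\hat u,t)-H_i(x^*,u^*,t)\le-\varepsilon$$

for $\mu_i$-almost every $t\in W$. Integrate $\hat u-u^*$ against (3.2) over a Borel set $G\subset W$. The coefficient of $dt$ is bounded, so $\varepsilon\sum_{i=1}^k\mu_i(G)\le C\int_Gdt$, with $C$ independent of $G$. Finitely many such neighborhoods cover $I$, so each $\mu_i$ has a bounded density. By (3.1), so does $dv$. ∎

## 4. COUNTEREXAMPLES

In all three examples $n=k=1$, $A=0$, $g=1$, the norms are absolute values, and unspecified matrices are zero.

**Example 4.1 (the original equivalence fails).** Take $I=[-1,1]$, $m=1$, $B=L=1$, $f=1$, and $h_1=1-2t^2-x$. The problem is to minimize

$$1+\tfrac12\int_{-1}^1|u|\,dt\quad\text{subject to}\quad Dx=u,\quad x(\pm1)=0,\quad x(t)\ge1-2t^2.$$

Every feasible state has $x(0)\ge1$, so $\int|u|\,dt\ge2$. Hence $z^*=(1-t^2,-2t)$ is optimal, with value $2$. The pair $2z^*$ has value $3$ and satisfies $H_1\equiv-1$, so (SCQ) holds. The system is controllable, and the map $(x,u)\mapsto Dx-u$ is onto, as [9, Theorem 2.1] requires.

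At $z^*$, the relations (3.1), (3.2), (3.3), and (3.6) of [9] read

$$Dv=w,\qquad v=-\beta,\qquad t^2w=0,\qquad -2t\beta=2|t|.$$

The first and third make $v$ constant. The other two give $v=\operatorname{sgn}t$ for $t\ne0$. Thus the asserted multipliers do not exist, even with $w$ merely integrable. Since the denominator is constant, this also refutes [9, Theorem 2.1].

Here $v$ was taken to be an indefinite integral of $Dv$, in keeping with the definition of $D$ in [9]. One might instead allow $v$ to jump and let $D$ ignore the jumps. Then sufficiency fails: the choices $v=-\beta=\operatorname{sgn}t$ and $\lambda=3$, with all other multipliers zero, satisfy the six relations at the nonoptimal pair $2z^*$. The equivalence is therefore false under either reading.

In Theorem 3.1, the multiplier $\mu_1$ for $z^*$ is a point mass of weight $2$ at $0$.

**Example 4.2 (densities and point masses do not suffice).** Take $I=[-1,2]$ and $m=1$. Let $\kappa$ be the Cantor function, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. Set

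$$B=\frac1{1+\kappa},\qquad f=1+u+u^2,\qquad h_1=x-\operatorname{dist}(t,[0,1])^2.$$

To verify (SCQ), use $u=-1$ on $[-1,0)$, followed by the positive constant for which $x(2)=0$. Then $x<0$ on $(-1,2)$, and $h_1=-1$ at both endpoints.

The pair $z^*=0$ satisfies (3.1)–(3.6) with $\lambda=1$, $v=-(1+\kappa)$, $d\mu_1=d\kappa$, and zero norm multipliers, so it is optimal. Conversely, (3.2) forces $v=-(1+\kappa)$ almost everywhere. Then (3.1) forces $d\mu_1=d\kappa$ on $(-1,2)$, and (3.3) excludes mass at the endpoints. The only constraint multiplier is the Cantor measure.

**Example 4.3 (piecewise smoothness fails even under (R)).** Take $I=[0,1]$, $m=2$, and the $C^1$ function $\rho(t)=t^3\sin(1/t)$, with $\rho(0)=0$. Set

$$B=(1,0),\qquad L=(0,\rho^3),\qquad f=1+|\rho|^3u_2,\qquad h_1=-1.$$

Both (SCQ) and (R) hold. The integrand of $\Phi$ is $1+|\rho|^3(u_2+|u_2|)\ge1$, so $z^*=0$ is optimal. The second component of (3.2) forces $\beta=-\operatorname{sgn}\rho$ almost everywhere. Since $\rho$ changes sign infinitely often, $\beta$ cannot be piecewise continuous.

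## 5. A DUALITY MODEL

With measure multipliers, the reduced parametric dual of [9, Section 4] takes the following form. Its variables are $\lambda\ge0$, multipliers of the kind in Theorem 3.1, and a pair $z=(x,u)$ with $x$ absolutely continuous and $u$ piecewise smooth. We define $\mathcal L$ and $J$ as before, using this $\lambda$ and $\theta=1$.

(D) Maximize $\lambda$ subject to (1.1), (3.5), equations (3.1) and (3.2) with gradients evaluated at $z$, and

$$\mathcal L(z)+\int v^T(Ax+Bu-Dx)\,dt\ge0.\tag{5.1}$$

**Theorem 5.1 (Weak and Strong Duality).** *Every $\bar z\in\mathcal F$ and every feasible point of (D) satisfy $\varphi(\bar z)\ge\lambda$. If (SCQ) holds and (P) has an optimal solution, then (D) attains the same optimal value.*

**Proof.** Define $p,q$ by (3.8), with $z$ in place of $z^*$. By (3.7) and convexity,

$$J(\bar z)\ge\mathcal L(\bar z)\ge\mathcal L(z)+\int(\bar x-x)^Tdp+\int(\bar u-u)^Tdq.$$

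By Lemma 2.2 and (2.1), the last expression equals the left side of (5.1). Hence $J(\bar z)\ge0$, that is, $\varphi(\bar z)\ge\lambda$. If (SCQ) holds and $z^*$ is optimal, Theorem 3.1 supplies a feasible point of (D) with $z=z^*$ and $\lambda=\varphi(z^*)$. ∎

## 6. CONCLUDING REMARKS

The sufficiency assertion of [9, Theorem 3.1], with a continuous adjoint function, is a special case of Theorem 3.1. Its necessity assertion is false, and Theorem 3.1 replaces it without adding a hypothesis. Examples 4.1 and 4.2 show that both atomic and singular continuous measures must be admitted. Example 4.3 shows that the norm multipliers need not be piecewise smooth even when every inequality constraint is inactive.

The corresponding correction of the parameter-free conditions [9, Theorem 3.3] follows by multiplying (3.1)–(3.3) by $\Psi(z^*)$, absorbing this factor into $v$ and the $\mu_i$, and using (3.4). We make no claim about the other dual models or the strict converse duality theorems of [9].
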